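# On the Non-Elementary Cost of Horn Rewriting in Modal Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

The Horn fragment of modal logic is less expressive than the full language, even when translations may use fresh propositional letters. It is therefore natural to ask for an algorithm that recognizes the formulas that do have a Horn translation, and computes one. We determine the cost of both tasks for the multi-modal logic $\mathbf{K_N}$, for model-conservative translations, and for the clausal Horn fragment, in which boxes and diamonds may occur on both sides of a clause. Deciding whether a formula has such a translation is Tower-complete. Moreover, for all large $n$, some formula of length $O(n)$ over a fixed alphabet has Horn translations, but in each of them the number of fresh letters is at least a tower of twos of height $n-2$. A tower of linear height always suffices. The two lower bounds need only one modality, and they also hold when formulas are asserted at every world of a model.

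## 1 Introduction

Horn clauses are the standard way of reading a logical specification as a set of rules, and their modal version has a long history [4, 6, 14]. In the basic modal logic the Horn restriction does not make satisfiability easier: the problem stays PSpace-complete [4]. Every modal formula can thus be turned, in polynomial time, into an equi-satisfiable Horn formula. Such a translation, however, need not preserve the meaning of the formula.

Bresolin, Muñoz-Velasco, and Sciavicco [2] compared the Horn fragment and its relatives under translations that do preserve meaning. Their *strong* notion of expressivity allows fresh letters, provided that the models of the original formula are exactly the reducts of the models of its translation. They showed that the box and the diamond Horn fragments are closed under intersections and under products of models, respectively. In the journal version [3] they also proved that $p\vee q$ has no Horn translation, whatever letters are added. These results compare whole languages. They do not say how hard it is to tell whether a given formula can be translated, or how many fresh letters this may take.

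Questions of this kind have mostly been studied in description logic. Konev, Lutz, Wolter, and Zakharyaschev [11, 12] investigate the same notion, called *model-conservative rewritability*, for target languages such as $\mathcal{EL}_\bot$, *DL-Lite*$_{horn}$, and $\mathcal{ALC}$. Jung, Papacchini, Wolter, and Zakharyaschev [9] use *Horn simulations* to characterize the concepts that are equivalent, without fresh letters, to a Horn concept in the sense of Sturm [16], where boxes may not occur in antecedents. Kaminski and Cuenca Grau [10] consider Horn rewritings that only preserve consistency with data. We are not aware of a non-elementary lower bound for model-conservative Horn rewriting in the basic modal logic.

In this paper we prove two such bounds for the Horn fragment and the strong translations of [2], and we match both from above.

1. Deciding whether a formula has a Horn rewriting is Tower-complete (Theorem 10). In particular, no fixed stack of exponentials bounds the running time of a decision procedure.
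2. In the worst case, the number of fresh letters that a Horn rewriting needs is a tower of exponentials whose height is linear in the length of the formula (Theorems 3 and 11).

Both lower bounds also apply under the *global* convention, in which formulas hold at all worlds. We prove the upper bounds only under the usual, local, convention.

The upper bounds come from a short canonical construction, in the spirit of the correspondence between closure properties and definability with auxiliary variables [7]. The closure operation that we use, the *meet*, is a functional variant of the Horn simulations of [9]. The main work lies in the lower bounds. We show that one world of a meet can represent the whole domain of a first-order structure, and that modal steps from that world can quantify over this domain. The edges of the structure are stored in trees that encode nested sets. Such encodings are a known source of non-elementary bounds, for first-order preservation theorems [5] and for modal formulas over products [8].

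## 2 Preliminaries

Fix $N\ge1$ modalities. Formulas of $\mathbf{K_N}$ are built from propositional letters by the Boolean connectives and the operators $\Diamond_\alpha,\Box_\alpha$, and are interpreted in Kripke models as usual [1]. We identify a model with its set of worlds, write $w\Vdash\varphi$ when the model is clear, and denote by $\|\varphi\|$ the set of worlds that satisfy $\varphi$. For a set $U$ of worlds, $\Diamond_\alpha U$ (resp., $\Box_\alpha U$) is the set of worlds with some (resp., every) $\alpha$-successor in $U$. Worlds that are $k$-bisimilar over a set of letters agree on all formulas over those letters of modal depth at most $k$.

A *descendant* of $w$ is a world reachable from $w$ in zero or more steps. A model is *layered* if its worlds are partitioned into *levels* $0,1,\dots$ so that each edge leads from one level to the next.

*Positive literals* are given by $\lambda::=\top\mid p\mid\Diamond_\alpha\lambda\mid\Box_\alpha\lambda$. A *Horn clause* has the form
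$$\nabla(\lambda_1\wedge\dots\wedge\lambda_k\to\lambda),$$
where $\nabla$ is a possibly empty sequence of boxes, the $\lambda_i$ are positive literals, and $\lambda$ is a positive literal or $\bot$. As in [2], $\mathbf{K_N^{Horn}}$ consists of the conjunctions of Horn clauses. In proofs we also use *positive* formulas $\pi$, *nested Horn* formulas $\eta$, and *co-Horn* formulas $\gamma$:
$$\begin{aligned}
\pi&::=\top\mid\bot\mid p\mid\pi\wedge\pi\mid\pi\vee\pi\mid\Diamond_\alpha\pi\mid\Box_\alpha\pi,\\
\eta&::=\top\mid\bot\mid p\mid\eta\wedge\eta\mid\pi\to\eta\mid\Diamond_\alpha\eta\mid\Box_\alpha\eta,\\
\gamma&::=\pi\mid\neg p\mid\gamma\vee\gamma\mid\pi\wedge\gamma\mid\Diamond_\alpha\gamma\mid\Box_\alpha\gamma .
\end{aligned}$$
We read $\neg\pi$ as $\pi\to\bot$. Every $\mathbf{K_N^{Horn}}$-formula is nested Horn. The negation of a co-Horn formula becomes nested Horn when it is pushed inwards.

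Let $\psi$ be a formula with letters $\mathcal P$, and let $\varphi$ be a $\mathbf{K_N^{Horn}}$-formula over a finite alphabet $\mathcal P'\supseteq\mathcal P$. An *extension* of a model over $\mathcal P$ is obtained by interpreting the *fresh* letters $\mathcal P'\setminus\mathcal P$ on the same frame. We say that $\varphi$ is:

- a *local rewriting* of $\psi$ if, for all $M$ and $w$, we have $M,w\Vdash\psi$ exactly when some extension of $M$ satisfies $\varphi$ at $w$;
- a *global rewriting* of $\psi$ if, for all $M$, the formula $\psi$ holds everywhere in $M$ exactly when $\varphi$ holds everywhere in some extension of $M$.

Local rewritings are the strong translations of [2]. Global ones correspond to the model-conservative rewritings of TBoxes in [11, 12].

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$. The class Tower [15] contains the problems decidable in time $\mathrm{tow}(f(n))$ for an elementary function $f$. Hardness refers to many-one reductions computable in elementary time.

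## 3 Meets and Canonical Rewritings

In this section we introduce a construction that preserves Horn formulas and does not depend on the alphabet, and we derive the upper bounds from it.

Let $A$ and $B$ be models over the same letters. A *meet map* from $B$ to $A$ assigns to each $b\in B$ a nonempty set $h(b)\subseteq A$, whose elements we call the *members* of $b$, so that for all $b$, $p$, and $\alpha$:

- **(M1)** $b\Vdash p$ if and only if every member of $b$ satisfies $p$;
- **(M2)** if $b'$ is an $\alpha$-successor of $b$, then every member of $b$ has an $\alpha$-successor in $h(b')$, and every member of $b'$ is an $\alpha$-successor of a member of $b$;
- **(M3)** every $\alpha$-successor of a member of $b$ is a member of some $\alpha$-successor of $b$;
- **(M4)** if every member of $b$ has an $\alpha$-successor in a set $U$, then $h(b')\subseteq U$ for some $\alpha$-successor $b'$ of $b$.

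The two constructions of [2] each meet three of these requirements: an intersection of models may violate (M4), and a product may violate (M3). Every extension of $A$ *induces*, through (M1), an extension of $B$ for which $h$ is still a meet map.

**Lemma 1.** *For every meet map and every world $b$ of its domain:*

1. *a positive formula that holds at $b$ holds at all members of $b$;*
2. *a nested Horn formula that holds at all members of $b$ holds at $b$.*

*Proof.* Both claims are proved by induction on the formula, using (M1) for letters. In the first, diamonds are handled by the first half of (M2) and boxes by (M3). In the second, $\bot$ is handled by $h(b)\neq\emptyset$, diamonds by (M4), and boxes by the second half of (M2). Finally, suppose that all members satisfy $\pi\to\eta$ and that $b\Vdash\pi$. By the first claim all members satisfy $\pi$, hence $\eta$, and so $b\Vdash\eta$. ∎

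The existence of a meet map into a given finite model can itself be expressed by Horn clauses. Let $A$ be a finite layered model over $\mathcal P$ with levels $A_0,\dots,A_k$, and let $S\subseteq A_0$. Take a fresh letter $q^\ell_U$ for each $\ell\le k$ and $U\subseteq A_\ell$. Let $\Theta_\ell$ consist of the clauses
$$q^\ell_{A_\ell},\qquad\neg q^\ell_\emptyset,\qquad q^\ell_U\wedge q^\ell_{U'}\to q^\ell_{U''}\ \ (U\cap U'\subseteq U''),\qquad p\leftrightarrow q^\ell_{A_\ell\cap\|p\|}\ \ (p\in\mathcal P),$$
and, for $\ell<k$, all $\alpha$, and all $U\subseteq A_{\ell+1}$, of
$$q^\ell_{A_\ell\cap\Diamond_\alpha U}\leftrightarrow\Diamond_\alpha q^{\ell+1}_U,\qquad q^\ell_{A_\ell\cap\Box_\alpha U}\leftrightarrow\Box_\alpha q^{\ell+1}_U .$$
Each equivalence stands for two clauses. The $\mathbf{K_N^{Horn}}$-formula $\Phi(A,S)$ is the conjunction of $q^0_S$ and, for each $\ell$, of the clauses of $\Theta_\ell$ prefixed by all sequences of $\ell$ boxes.

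**Lemma 2.** *If $M,w\Vdash\Phi(A,S)$, then there are a meet map $h$ from some model $B$ to $A$ and a world $b\in B$ such that $h(b)\subseteq S$ and $b$ is $k$-bisimilar to $w$ over $\mathcal P$.*

*Proof.* Let $B$ consist of the pairs $(v,\ell)$ such that $\ell\le k$ and $v$ is reachable from $w$ by a path of length $\ell$. The pair $(v,\ell)$ satisfies the same letters of $\mathcal P$ as $v$. For $\ell<k$, its $\alpha$-successors are the pairs $(v',\ell+1)$ with $v'$ an $\alpha$-successor of $v$. Then $b=(w,0)$ is $k$-bisimilar to $w$.

By the first three kinds of clauses, there is a nonempty set $h(v,\ell)\subseteq A_\ell$ such that $v\Vdash q^\ell_U$ exactly when $h(v,\ell)\subseteq U$. Hence $h(b)\subseteq S$, and the fourth kind of clause gives (M1).

Let $\ell<k$. The equivalence for diamonds gives (M4). Applied to the set of members of a successor, it also gives the first half of (M2). The equivalence for boxes, applied to the set of all $\alpha$-successors of members, gives the second half of (M2). Applied to the set of all members of $\alpha$-successors, it gives (M3). On level $k$ neither model has successors, so (M2)–(M4) hold vacuously. ∎

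Let $\psi$ have modal depth $k$ and letters $\mathcal P$. Its *type model* $T$ is layered. The level $T_k$ is the power set of $\mathcal P$, with the obvious valuation. For $\ell<k$, the level $T_\ell$ consists of all tuples $(X,(S_\alpha)_\alpha)$ with $X\subseteq\mathcal P$ and $S_\alpha\subseteq T_{\ell+1}$. Such a tuple has valuation $X$ and set of $\alpha$-successors $S_\alpha$.

Every world $v$ of a model has a type $\mathrm{tp}_\ell(v)\in T_\ell$. It consists of the valuation of $v$ and, if $\ell<k$, of the sets of types $\mathrm{tp}_{\ell+1}$ of its $\alpha$-successors. The worlds $v$ and $\mathrm{tp}_0(v)$ are $k$-bisimilar. We put $S_\psi=T_0\cap\|\psi\|$.

**Theorem 3.** *Whether $\psi$ has a local rewriting is decidable in time $\mathrm{tow}(O(|\psi|))$. If it has one, then it has one of length $\mathrm{tow}(O(|\psi|))$.*

*Proof.* We may assume that $\psi$ is satisfiable. Let $A$ be the disjoint union of copies $T^t$ of $T$, one for each $t\in S_\psi$, and let $S$ contain the world $t$ of each $T^t$. Put $\Phi=\Phi(A,S)$. We show that $\psi$ has a local rewriting if and only if $\Phi\to\psi$ is valid, and that $\Phi$ is then such a rewriting.

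Suppose that $M,w\Vdash\psi$, and let $t=\mathrm{tp}_0(w)$. Make $q^\ell_U$ true at $v$ when the copy of $\mathrm{tp}_\ell(v)$ in $T^t$ belongs to $U$. Then every $\Theta_\ell$ holds at every world, and $q^0_S$ holds at $w$. So, if $\Phi\to\psi$ is valid, $\Phi$ is a local rewriting.

Conversely, let $\varphi$ be a local rewriting. By extending each $T^t$ separately, we obtain an extension of $A$ in which $\varphi$ holds throughout $S$. If $M,w\Vdash\Phi$, take $B$ and $b$ from Lemma 2. By Lemma 1, the induced extension of $B$ satisfies $\varphi$ at $b$. Hence $b\Vdash\psi$, and so $w\Vdash\psi$.

Since $|T_\ell|=2^{|\mathcal P|+N|T_{\ell+1}|}$, the formula $\Phi$ can be constructed in time $\mathrm{tow}(O(|\psi|))$. Testing validity in $\mathbf{K_N}$ takes exponential time, which stays within this bound. ∎

Call $\psi$ *meet-closed* if, for every meet map into a finite layered model, $\psi$ holds at each world whose members all lie on level $0$ and satisfy $\psi$.

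**Lemma 4.** *A meet-closed formula has a rewriting that is both local and global.*

*Proof.* Let $\Phi=\Phi(T,S_\psi)$. By Lemma 2, $\Phi\to\psi$ is valid. Given any model, make $q^\ell_U$ true at $v$ when $\mathrm{tp}_\ell(v)\in U$. In this extension, $\Phi$ holds wherever $\psi$ does. ∎

## 4 Meets of Two Horn Theories

From now on we use a single modality and omit its index. All other relations are empty in the models that we construct.

Let $\eta_1,\eta_2$ be nested Horn formulas and let $\gamma$ be co-Horn. A *witness* for $(\eta_1,\eta_2,\gamma)$ is a meet map into a finite layered model, together with a world $b\Vdash\gamma$ of its domain, such that:

- the members of $b$ lie on one level, and each of them satisfies $\eta_1$ or $\eta_2$;
- each of $\eta_1$ and $\eta_2$ is satisfied by some member of $b$.

We build a formula whose rewritability can be obstructed only by a witness. Take new letters $g$ and $z_i,s_i,t_i$ for $i=1,2$. Let $\eta_0$ be the conjunction of $\neg(z_1\wedge z_2)$ and, for $i=1,2$, of
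$$z_i\to\Box(z_i\wedge\eta_i),\qquad\Diamond z_i\to z_i,\qquad\Diamond s_i\wedge\Diamond t_i,\qquad\Diamond(s_i\wedge t_i)\to z_{3-i}.$$
With $\pi_0=\Box\big((s_1\vee t_1)\wedge(s_2\vee t_2)\big)$, we define
$$\Psi(\eta_1,\eta_2,\gamma)\;=\;g\to\big(\eta_0\wedge(\pi_0\wedge\Diamond\gamma\to z_1\vee z_2)\big).$$
The use of two incompatible successors, marked $s_i$ and $t_i$, is adapted from the example $\mathcal T_{horn}$ of [9].

**Lemma 5.** *If $(\eta_1,\eta_2,\gamma)$ has no witness, then $\Psi(\eta_1,\eta_2,\gamma)$ has a rewriting that is both local and global.*

*Proof.* By Lemma 4 it suffices to show that the formula is meet-closed. Suppose that it holds at all members of $b$, which lie on level $0$, and fails at $b$. Then $b$ and its members satisfy $g$. The members satisfy $\eta_0$, and so does $b$, by Lemma 1. Therefore
$$b\Vdash\pi_0\wedge\Diamond\gamma\wedge\neg z_1\wedge\neg z_2,$$
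and all members satisfy the positive formula $\pi_0$.

Call a world *neutral* if it satisfies neither $z_1$ nor $z_2$. A neutral member satisfies $\Box\neg\gamma$, which is equivalent to a nested Horn formula and fails at $b$. So not all members are neutral: some member $a$ satisfies some $z_i$.

Assume that there is also a neutral member $a'$. Let $U$ consist of the neutral worlds that satisfy $s_i$ and the non-neutral worlds that satisfy $t_i$. By $\eta_0$, each member agrees with its successors on $z_1,z_2$, and has a successor in $U$. By (M4), $h(b')\subseteq U$ for some successor $b'$ of $b$.

Neither $a$ nor $a'$ satisfies $z_{3-i}$, so neither has a successor satisfying $s_i\wedge t_i$. By (M2), $h(b')$ contains a successor of $a$, which satisfies $t_i$ and hence $\neg s_i$. It also contains a successor of $a'$, which satisfies $s_i$ and hence $\neg t_i$. Thus $b'\not\Vdash s_i\vee t_i$, contradicting $\pi_0$.

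So every member satisfies $z_1$ or $z_2$. Both cases occur, because $b$ satisfies neither letter. By $\eta_0$ and (M2), a successor of $b$ that satisfies $\gamma$ provides a witness, which is a contradiction. ∎

For the converse, let $A_1,A_2,B$ be finite trees such that the root of $A_i$ satisfies $\eta_i$. Let $h$ be a meet map from $B$ to the disjoint union $A_1\uplus A_2$ that sends the root to the set of the two roots.

The tree $\widehat A_i$ has a new root, satisfying $g$ and $z_i$, whose children are the roots of two copies of $A_i$. Both children satisfy $z_i,s_{3-i},t_{3-i}$. In addition, one satisfies $s_i$ and the other $t_i$. The new letters are false in all other cases.

The tree $\widehat B$ has a new root, whose members are the two new roots. Its children are the roots of four copies of $B$, mapped by $h$ into the four pairs formed by a copy of $A_1$ and a copy of $A_2$. With the valuation given by (M1), this is a meet map from $\widehat B$ to $\widehat A_1\uplus\widehat A_2$.

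**Lemma 6.** *In this situation:*

1. *$\Psi(\eta_1,\eta_2,\gamma)$ holds everywhere in $\widehat A_1$ and $\widehat A_2$, and the root of $\widehat B$ satisfies $g\wedge\pi_0\wedge\neg z_1\wedge\neg z_2$;*
2. *if the root of $B$ satisfies $\gamma$, then $\Psi(\eta_1,\eta_2,\gamma)$ has neither a local nor a global rewriting.*

*Proof.* The first claim follows by inspection, as $g$ holds only at the new roots. Under the hypothesis of the second, the formula fails at the root of $\widehat B$. A local (resp., global) rewriting would hold at the roots (resp., at all worlds) of some extensions of $\widehat A_1$ and $\widehat A_2$. By Lemma 1 it would hold at the root (resp., at all worlds) of the induced extension of $\widehat B$, which is impossible. ∎

## 5 First-Order Quantifiers in Meets

A *graph* is a triple $(D_1,D_2,E)$, where $D_1,D_2$ are disjoint, finite, nonempty sets and $E\subseteq D_1\times D_2$. The vertices in $D_\sigma$ have *sort* $\sigma$. Fix a number $n$ and a sentence
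$$\theta=Q_3x_3\dots Q_mx_m\,\theta_0,$$
where $x_i$ ranges over the vertices of sort $\sigma_i$, and $\theta_0$ is built by $\wedge$ and $\vee$ from literals $E(x_i,x_j)$ and $\neg E(x_i,x_j)$ with $\sigma_i=1$ and $\sigma_j=2$. The indices $1$ and $2$ are reserved for an auxiliary purpose, and we set $\sigma_1=1$, $\sigma_2=2$.

We construct a formula $\psi_{\theta,n}=\Psi(\eta_1,\eta_2,\gamma)$ that is rewritable if $\theta$ holds in no graph, and is not rewritable if $\theta$ holds in a graph with $|D_1|\le\mathrm{tow}(n)$.

Put $\ell_i=2i-2$, $L=\ell_{m+1}$, $H=L+2n+2$, and $K=\max(4,m)$. The vertices will be members of a single world on level $\ell_3=4$. The two steps from level $\ell_i$ to level $\ell_{i+1}$ choose the value of $x_i$, and the levels from $L$ to $H$ encode the edges. We use the following letters:

- $r_1,\dots,r_K$, which select a test;
- $u_1,u_2$, which indicate sorts;
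- $e_i$ for $1\le i\le m$, read as "excluded as the value of $x_i$";
- $p_{i,c}$ for $1\le i\le m$ and *colours* $c\in\{1,\dots,6\}$;
- a companion $\bar p$ for each $p\in P_1\cup P_2$, where $P_\sigma$ is the set of all $e_i$ and $p_{i,c}$ with $\sigma_i=\sigma$.

The first Horn formula is
$$\eta_1=\Box^{\le H}\Big(u_1\wedge u_2\wedge\bigwedge_i e_i\Big)\wedge\Box^{\le H-1}\bigwedge_{j\le K}\Diamond\bigwedge_{l\ne j}\neg r_l ,$$
where $\Box^{\le0}\xi=\xi$ and $\Box^{\le k+1}\xi=\xi\wedge\Box\,\Box^{\le k}\xi$. The formula $\eta_2$ asserts the following on the indicated levels, that is, at the indicated distances from the world of evaluation:

- **(C1)** on levels $\le H$: $\neg(u_1\wedge u_2)$, $u_\sigma\to\Box u_\sigma$, and $e_i\to\Box e_i$; on levels $<H$: $\Diamond\top$;
- **(C2)** on levels $\le H$: $u_\sigma\to\neg e_\sigma\wedge\bigwedge_{\sigma_i\ne\sigma}e_i\wedge\bigwedge_{p\in P_\sigma}\neg(p\wedge\bar p)$;
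- **(C3)** on levels $\le H$: $p_{i,c}\wedge p_{i,c'}\to e_i$ for $c\ne c'$;
- **(C4)** for $i\ge3$, on level $\ell_i$: $u_{\sigma_i}\to\Diamond e_i\wedge\Diamond\neg e_i$; on levels $\ell_{i+1},\dots,H$: $\Diamond e_i\to e_i$.

For $\sigma_i=1$ and $\sigma_j=2$, edges and non-edges are tested by the positive formulas
$$\nu^+_{ij}=(\Box\Diamond)^{n+1}\bigvee_c(p_{i,c}\wedge p_{j,c}),\qquad\nu^-_{ij}=(\Diamond\Box)^{n+1}\bigvee_{c\ne c'}(p_{i,c}\wedge p_{j,c'}).$$
Let $\nu^+$ and $\nu^-$ be their respective conjunctions over all such pairs $i,j$, reserved indices included. Let $\theta_0^*$ result from $\theta_0$ by replacing each positive literal $E(x_i,x_j)$ with $\nu^+_{ij}$ and each negative one with $\nu^-_{ij}$. We need two more positive formulas:
$$\begin{aligned}
\kappa&=\Box^{\le H-3}\bigwedge_{p\in P_1\cup P_2}(p\vee\bar p)\ \wedge\ \Box\big(\Box^{L-4}\nu^+\vee\Box^{L-4}\nu^-\big),\\
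\mu&=\theta_0^*\ \wedge\ \Box^{\le2n+2}\bigwedge_{i\ge3}\bigvee_c p_{i,c}.
\end{aligned}$$
The purpose of $\kappa$ is to make the edges independent of the choices made for the variables.

Co-Horn formulas are not closed under conjunction. As a substitute, for $k\le K$ we write
$$[\gamma_1,\dots,\gamma_k]=\Box\bigvee_{j\le K}(r_j\wedge\gamma_j),\qquad\text{where }\gamma_j=\top\text{ for }j>k.$$
Finally, we define the co-Horn formulas
$$\chi_{m+1}=\mu\wedge[\neg e_3,\dots,\neg e_m],\qquad
\chi_i=\begin{cases}\Diamond\Diamond\chi_{i+1}&\text{if }Q_i=\exists,\\ \Box(e_i\vee\Diamond\chi_{i+1})&\text{if }Q_i=\forall,\end{cases}$$
$$\gamma=\big[\,\Box(u_1\vee u_2),\ \Diamond[\neg u_1,\ \neg u_2,\ \kappa,\ \Diamond\chi_3]\,\big].$$
The formula $\psi_{\theta,n}$ is computable in time polynomial in $|\theta|+n$. For fixed $\theta$, its alphabet is fixed and its length is $O(n)$.

In an arbitrary witness, distinct members may share successors, so a meet need not behave like a product. The next lemma gives a condition under which it does. For disjoint sets of letters $\Sigma_1,\Sigma_2$, let $A\otimes A$ be the model on pairs of worlds of $A$ in which a step moves both components along an edge, and a letter of $\Sigma_\sigma$ is evaluated in component $\sigma$.

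**Lemma 7.** *Let $h$ be a meet map from $B$ to $A$, let $b\in B$ and $k\ge0$, and let $W_1,W_2\subseteq A$ be disjoint. Suppose that, whenever $a$ is a member of a world $b'$ reachable from $b$ in $l\le k$ steps, the following hold for $\sigma=1,2$:*

1. *if $a\in W_\sigma$, then $a$ and $b'$ agree on $\Sigma_\sigma$;*
2. *if $l<k$, then each successor of $a$ belongs to $W_\sigma$ if and only if $a$ does.*

*Then, for all members $a_1\in W_1$ and $a_2\in W_2$ of $b$, the world $b$ is $k$-bisimilar over $\Sigma_1\cup\Sigma_2$ to $(a_1,a_2)\in A\otimes A$.*

*Proof.* By (M2), (M3), and the hypotheses, every member of $b$ in $W_\sigma$ is $k$-bisimilar to $b$ over $\Sigma_\sigma$. So all these members are $k$-bisimilar to $a_\sigma$ over $\Sigma_\sigma$.

We argue by induction on $k$. Agreement on letters is the first hypothesis. Let $k>0$. Given a successor $b'$ of $b$, (M2) provides successors of $a_1$ and $a_2$ in $h(b')$, and the inductive hypothesis applies to them.

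Conversely, let $a'_1,a'_2$ be successors of $a_1,a_2$. Let $U$ contain all worlds outside $W_1\cup W_2$ and, for each $\sigma$, the worlds of $W_\sigma$ that are $(k-1)$-bisimilar to $a'_\sigma$ over $\Sigma_\sigma$. Each member of $b$ in $W_1\cup W_2$ has a successor in $U$, by the first paragraph. The other members have successors by (M3) and (M2), and these lie outside $W_1\cup W_2$. By (M4), $h(b')\subseteq U$ for some successor $b'$ of $b$.

Choose successors $a''_\sigma\in h(b')$ of $a_\sigma$. By induction, $b'$ is $(k-1)$-bisimilar to $(a''_1,a''_2)$. Since $a''_\sigma\in W_\sigma\cap U$, this pair is $(k-1)$-bisimilar to $(a'_1,a'_2)$. ∎

**Lemma 8.** *If $\theta$ holds in no graph, then $\psi_{\theta,n}$ has a rewriting that is both local and global.*

*Proof.* By Lemma 5, it suffices to extract a graph satisfying $\theta$ from a witness. Let the witness consist of a meet map $h$ into $A$ and a world $b_0$. We count levels from $b_0$ and its members, and consider only their descendants up to level $H$.

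Call the descendants of the members satisfying $\eta_1$ *referees*, and those of the members satisfying $\eta_2$ *carriers*. The two classes are disjoint, since only referees satisfy $u_1\wedge u_2$. By (M2), every member of a descendant of $b_0$ is a referee or a carrier, and both kinds occur among its members. A carrier has *sort* $\sigma$ if it satisfies $u_\sigma$. It has at most one sort, which its descendants inherit.

*Step 1: brackets.* We claim that a descendant $b$ of $b_0$ on a level $<H$ that satisfies $[\gamma_1,\dots,\gamma_k]$ has successors satisfying $\gamma_1,\dots,\gamma_k$, respectively, that all have the same carriers as members.

Let $Y$ be an inclusion-minimal set that contains a successor of each carrier in $h(b)$. It exists by (C1) and the finiteness of $A$. For $j\le k$, let $U_j$ consist of $Y$ and of the referees that falsify all $r_l$ with $l\ne j$. By $\eta_1$ and (M4), some successor $b'$ of $b$ has $h(b')\subseteq U_j$. By (M2) and minimality, the carriers in $h(b')$ are exactly those in $Y$. Since $h(b')$ contains a referee, $b'$ falsifies every $r_l$ with $l\neq j$. Therefore $b'\Vdash\gamma_j$.

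*Step 2: vertices.* Apply Step 1 to $b_0\Vdash\gamma$. The first of the two resulting worlds satisfies $\Box(u_1\vee u_2)$. By Lemma 1, every successor of one of their common carriers has a sort. Thus the second world has a successor that satisfies $[\neg u_1,\neg u_2,\kappa,\Diamond\chi_3]$ and all of whose carriers have a sort.

Applying Step 1 again, we obtain four worlds on level $3$ with the same set $Z$ of carriers. The first two show that both sorts occur in $Z$. The fourth has a successor $b_4\Vdash\chi_3$. Let $D_\sigma$ be the set of members of $b_4$ of sort $\sigma$. By (M2), it is nonempty and consists of successors of elements of $Z$ of sort $\sigma$.

*Step 3: edges.* The third world satisfies $\kappa$. Apply Lemma 7 to it, with $k=H-3$, $\Sigma_\sigma=P_\sigma$, and $W_\sigma=\|u_\sigma\wedge\neg u_{3-\sigma}\|$. The second hypothesis holds because sorts are inherited and successors of referees are referees. For the first, let $a\in W_\sigma$ be a member of $b'$, and let $p\in P_\sigma$. If $b'\Vdash p$, then $a\Vdash p$. Otherwise $b'\Vdash\bar p$ by $\kappa$, so $a\Vdash\bar p$, and $a\not\Vdash p$ by (C2).

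The second conjunct of $\kappa$ therefore holds in $A\otimes A$ at every pair of elements of $Z$ of sorts $1$ and $2$. So each $(d_1,d_2)\in D_1\times D_2$ satisfies $\Box^{L-4}\nu^+$ or $\Box^{L-4}\nu^-$. Let $E$ be the set of pairs that satisfy the former.

Let $a_1,a_2$ be descendants of $d_1,d_2$ on level $L$, and suppose that $a_1\not\Vdash e_i$ and $a_2\not\Vdash e_j$. By (C2) or (C4), their descendants also falsify $e_i$ and $e_j$, respectively. If $(a_1,a_2)$ satisfied both $\nu^+_{ij}$ and $\nu^-_{ij}$, then, the two prefixes being dual, some pair on level $H$ would satisfy both disjunctions. This contradicts (C3). Hence
$$(a_1,a_2)\Vdash\nu^+_{ij}\iff E(d_1,d_2),\qquad(a_1,a_2)\Vdash\nu^-_{ij}\iff\neg E(d_1,d_2).\tag{1}$$

By (C2), the equivalences (1) always apply with $i=1$ and $j=2$. Since carriers have successors up to level $H$, it follows that two elements of $D_\sigma$ with a common descendant on a level $\le L$ have the same $E$-neighbours.

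Let $G$ be the graph obtained from $(D_1,D_2,E)$ by identifying vertices of the same sort that have the same neighbours. Every descendant of $D_1\cup D_2$ on a level $\le L$ now has a well-defined *value* in $G$, namely the class of any of its ancestors in $D_1\cup D_2$. By (M2), every descendant of $b_4$ on such a level has members of every value.

*Step 4: quantifiers.* We prove the following by downward induction on $i=m+1,\dots,3$. If $b$ is a descendant of $b_4$ on level $\ell_i$ and $b\Vdash\chi_i$, then:

- (a) for each $j$ with $3\le j<i$, some member $a_j$ of $b$ falsifies $e_j$;
- (b) for every choice of such members, $Q_ix_i\dots Q_mx_m\theta_0$ holds in $G$ when each $x_j$ is assigned the value of $a_j$.

Note that a member that falsifies $e_j$ is a carrier of sort $\sigma_j$, by $\eta_1$ and (C2). Moreover, by (M2) and (C1), a member of a successor of a world that falsifies $e_j$ is a successor of some member of that world which also falsifies $e_j$. We refer to this as *tracing back*.

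Let $i=m+1$. Claim (a) follows from Step 1, (M1), and tracing back. For (b), suppose that a formula $\nu^\pm_{jl}$ occurring in $\theta_0^*$ holds at $b$. Apply Lemma 7 with $k=2n+2$ and
$$\Sigma_1=\{p_{j,c}\}_c,\quad\Sigma_2=\{p_{l,c}\}_c,\quad W_1=\|\neg e_j\wedge e_l\|,\quad W_2=\|e_j\wedge\neg e_l\|.$$
The second hypothesis follows from $\eta_1$, (C1), and (C4). For the first, each relevant world satisfies a letter of $\Sigma_\sigma$, by $\mu$. Its members in $W_\sigma$ satisfy this letter and, by (C3), no other letter of $\Sigma_\sigma$, so they agree with it on $\Sigma_\sigma$.

As $a_j\in W_1$ and $a_l\in W_2$, we obtain $(a_j,a_l)\Vdash\nu^\pm_{jl}$. By (1), the corresponding literal is true in $G$. Since $b\Vdash\theta_0^*$ and $\theta_0$ is monotone in its literals, (b) follows.

Now let $i\le m$, and consider any world $b''\Vdash\chi_{i+1}$ two steps below $b$. Tracing back, (a) for $b''$ gives (a) for $b$. Given $a_3,\dots,a_{i-1}$ as in (b), each $a_j$ has a descendant in $h(b'')$. This descendant has the same value and, by (C4), still falsifies $e_j$. By induction, some member of $b''$ falsifies $e_i$, and assigning the value of any such member to $x_i$ makes $Q_{i+1}x_{i+1}\dots Q_mx_m\theta_0$ true. If $Q_i=\exists$, such a world $b''$ exists and we are done.

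If $Q_i=\forall$, it remains to find, for each vertex $d$ of $G$ of sort $\sigma_i$, such a world $b''$ in which all members that falsify $e_i$ have value $d$. Let $U$ be the set of those successors $a$ of members of $b$ for which
$$a\not\Vdash e_i\iff a\text{ is a carrier of value }d.$$
Members of sort $\sigma_i$ have a successor in $U$ by (C4). For the other members, any successor is in $U$. So $h(b')\subseteq U$ for some successor $b'$ of $b$. Since $b'$ has a member of value $d$, it falsifies $e_i$, and therefore has a successor $b''\Vdash\chi_{i+1}$. Tracing back to $b'$ shows that $b''$ is as required.

For $i=3$ and $b=b_4$, claim (b) says that $G$ satisfies $\theta$. ∎

For the opposite direction we encode large graphs in shallow trees. Let $C_0=\{1,\dots,6\}$. Given $C_k$, split it into pairs, and let $C_{k+1}$ consist of the subsets of $C_k$ that contain exactly one element of each pair. Then $|C_{k+1}|=2^{|C_k|/2}$, and by induction $|C_k|\ge2\,\mathrm{tow}(k)+4$. No element of $C_{k+1}$ is properly contained in another.

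For $c\in C_0$, let $F_1(c)$ and $F_2(c)$ be a single node of colour $c$. For a nonempty set $X\subseteq C_k$, define two trees of height $2k+2$, whose inner nodes have colour $1$:

- the root of $F_1(X)$ has a child for each $y\in X$, whose only child is the root of $F_1(y)$;
- the root of $F_2(X)$ has a single child, whose children are the roots of the trees $F_2(y)$ for $y\in X$.

In the product of $F_1(X)$ and $F_2(Y)$, the prefix $\Box\Diamond$ expresses "for all $x\in X$ there is $y\in Y$". By induction on $k$, the pair of roots satisfies $(\Box\Diamond)^{k+1}$"the colours are equal" exactly when $X\subseteq Y$. Dually, it satisfies $(\Diamond\Box)^{k+1}$"the colours differ" exactly when $X\not\subseteq Y$.

A *coding* of a graph assigns a nonempty set $\mathrm{code}(d)\subseteq C_n$ to each vertex so that $E(d_1,d_2)$ holds exactly when $\mathrm{code}(d_1)\subseteq\mathrm{code}(d_2)$. Every graph with $|D_1|\le\mathrm{tow}(n)$ has a coding. Indeed, choose distinct elements $y_*$ and $y_d$, for $d\in D_1$, of $C_n$, and put
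$$\mathrm{code}(d_1)=\{y_{d_1}\},\qquad\mathrm{code}(d_2)=\{y_*\}\cup\{y_d:E(d,d_2)\}.$$
A coded graph determines three *standard trees* $A_1$, $A_2$, and $B$, all of whose leaves are on level $H$.

The tree $A_1$ of referees is the complete $K$-ary tree. The $j$-th child of a node satisfies $r_j$ and no other $r_l$, and the root counts as a first child. All other letters hold everywhere.

In the tree $A_2$ of carriers, every $r_j$ holds everywhere, and the rest is as follows.

- The root has one child, and all other letters are false at these two nodes. That child has two children, of sorts $1$ and $2$, and each of them has one child. The children of the node of sort $\sigma$ on level $3$ are the vertices in $D_\sigma$. Sorts are inherited, and a node of sort $\sigma$ satisfies $u_\sigma$ but not $u_{3-\sigma}$.
- On levels $2$ to $4$, a node of sort $\sigma$ satisfies $e_i$ exactly when $\sigma_i\ne\sigma$.
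- Let $3\le i\le m$. A node on level $\ell_i$ or $\ell_i+1$ that falsifies $e_i$ has two children, exactly one of which satisfies $e_i$. Every other node on these levels has one child.
- Each descendant of $d\in D_\sigma$ on level $L$ is the root of a copy of $F_\sigma(\mathrm{code}(d))$. Nodes on earlier levels have colour $1$. Below level $4$, the letters $e_i$ are inherited from the parent, except as stated in the previous item.
- A node of sort $\sigma$ satisfies $p_{i,c}$ exactly when it satisfies $e_i$ or has colour $c$. It satisfies $\bar p$ exactly when $p\notin P_\sigma$ or it falsifies $p$.

The nodes of $B$ are labelled by their sets of members, and the valuation is given by (M1). The root is labelled by the two roots. A *selection* from a set $X$ of nodes consists of one child of each element of $X$. A node with label $X$ on a level $<H$ has one child for each selection from $X$. There are two additional nodes, whose descendants are generated by the same rule:

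- the child of the root that satisfies $r_2$ has an additional child $b_2$, labelled by one child of its referee and by both nodes on level $2$ of $A_2$;
- the child of $b_2$ that satisfies $r_4$ has an additional child $b_4$, labelled by one child of its referee and by all of $D_1\cup D_2$.

The root of $A_i$ satisfies $\eta_i$. The labelling is a meet map: all children satisfy (M2), and the selections ensure (M3) and (M4). Each node of $B$ has exactly one referee, so it satisfies exactly one $r_j$.

Suppose that a node $b$ of $B$ on level $L$ has exactly one member that falsifies $e_i$ and exactly one that falsifies $e_j$, and that these descend from $d_1\in D_1$ and $d_2\in D_2$, respectively. Below $b$, the letters $p_{i,c}$ are then determined by the first member's subtree and the letters $p_{j,c}$ by the second's. Hence
$$b\Vdash\nu^+_{ij}\iff E(d_1,d_2),\qquad b\Vdash\nu^-_{ij}\iff\neg E(d_1,d_2).\tag{2}$$

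**Lemma 9.** *The following hold:*

1. *for every coded graph, the root of $B$ satisfies $\gamma$ provided that $b_4\Vdash\chi_3$, and this remains true if the subtree at $b_4$ is changed arbitrarily;*
2. *if $\theta$ holds in a graph with $|D_1|\le\mathrm{tow}(n)$, then $\psi_{\theta,n}$ has neither a local nor a global rewriting.*

*Proof.* The child of the root that satisfies $r_1$ has only selections as children, so it satisfies $\Box(u_1\vee u_2)$. Every child of $b_2$ has members of both sorts, and so falsifies $u_1$ and $u_2$. For the first claim, it remains to check $\kappa$ at the child of $b_2$ that satisfies $r_3$.

Each descendant of this node has exactly one member of each sort. For $p\in P_\sigma$, it agrees on $p$ and $\bar p$ with its member of sort $\sigma$, and so satisfies $p\vee\bar p$. Now take a child with members $d_1\in D_1$ and $d_2\in D_2$, a descendant $b$ of that child on level $L$, and indices $i,j$ of sorts $1,2$. If $b$ falsifies both $e_i$ and $e_j$, then (2) applies. Otherwise, throughout the subtree at $b$, all colour letters of one index hold, together with at least one colour letter of the other. In that case both $\nu^+_{ij}$ and $\nu^-_{ij}$ hold at $b$. So the child satisfies $\Box^{L-4}\nu^+$ if $E(d_1,d_2)$, and $\Box^{L-4}\nu^-$ otherwise.

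For the second claim, fix a coding of the graph. By Lemma 6 and the first claim, it suffices to show that $b_4\Vdash\chi_3$. Every descendant of $b_4$ has exactly one member below each vertex. Say that such a node on level $\ell_i$ *represents* an assignment to $x_3,\dots,x_{i-1}$ if, for $3\le j<i$, the member below the vertex assigned to $x_j$ is its only member that falsifies $e_j$. We show by downward induction that the node satisfies $\chi_i$ whenever the assignment satisfies $Q_ix_i\dots Q_mx_m\theta_0$.

For $i=m+1$, the formula $\theta_0^*$ holds by (2). The other conjuncts of $\chi_{m+1}$ hold at every node that represents an assignment, because all its descendants have exactly one member falsifying $e_j$, for each $j\ge3$.

If $Q_i=\exists$, choose a suitable vertex for $x_i$, and take two selections in which only the member below that vertex keeps falsifying $e_i$. If $Q_i=\forall$, consider any child that falsifies $e_i$. Choose one of its members that falsifies $e_i$, and take the selection in which only the child of this member still does. In both cases we reach a node to which the inductive hypothesis applies. ∎

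## 6 Complexity and Succinctness

Lemmas 8 and 9 separate the sentences with no finite model from those with a model of at most tower size. This is enough to simulate computations of tower length.

**Theorem 10.** *For every $N\ge1$, the following hold:*

1. *deciding whether a $\mathbf{K_N}$-formula has a local rewriting in $\mathbf{K_N^{Horn}}$ is Tower-complete;*
2. *deciding whether it has a global rewriting in $\mathbf{K_N^{Horn}}$ is Tower-hard.*

*Proof.* The upper bound is Theorem 3. For hardness, take a deterministic Turing machine that halts on every input $w$ within $\mathrm{tow}(f(|w|))$ steps, where $f$ is elementary.

We use the standard construction behind Trakhtenbrot's theorem [13, Chapter 9]. In polynomial time, it produces a first-order sentence $\vartheta$ with two properties. If the machine rejects $w$ in $t$ steps, then $\vartheta$ has a model of size polynomial in $t+|w|$. If the machine does not reject $w$, then $\vartheta$ has no finite model. We may assume that $\vartheta$ uses only binary relation symbols $R_1,\dots,R_k$, with equality replaced by a symbol axiomatized as a congruence.

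Represent a finite structure with domain $S$ by a graph, writing $R_0$ for the identity on $S$. Let $D_1=(S\times\{1,2\})\cup\{0,\dots,k\}$. The set $D_2$ has two special vertices, whose sets of neighbours are $S\times\{1\}$ and $S\times\{2\}$. For each fact $R_l(a,a')$ it also has a vertex whose neighbours are $l$, $(a,1)$, and $(a',2)$.

Then $R_l(a,a')$ holds exactly when $l$, $(a,1)$, and $(a',2)$ have a common neighbour. This gives an equality-free interpretation of the structure on the pairs $((a,1),(a,2))$, with the vertices $0,\dots,k$ and the two special vertices as parameters. Let $\theta$ say, in prenex form, that for some choice of parameters the interpretation defines a nonempty model of $\vartheta$. This sentence is computable in polynomial time.

If the machine accepts $w$, then $\theta$ holds in no graph. If it rejects, then $\theta$ holds in a graph with $|D_1|\le\mathrm{tow}(n)$, where $n=f(|w|)+|w|+c$ for a constant $c$ depending on the machine. By Lemmas 8 and 9, $\psi_{\theta,n}$ has both kinds of rewriting in the first case and neither in the second. The reduction takes elementary time. ∎

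We now show that the size bound of Theorem 3 is optimal, up to a constant factor in the height of the tower. A rewriting with few letters must confuse two codes. We exploit this to build a tree in which the graph is chosen after the variables.

**Theorem 11.** *There are formulas $\psi_n$ of length $O(n)$, with one modality and over a fixed alphabet, such that:*

1. *each $\psi_n$ has a rewriting in $\mathbf{K_N^{Horn}}$ that is both local and global;*
2. *for all sufficiently large $n$, every local or global rewriting of $\psi_n$ in $\mathbf{K_N^{Horn}}$ uses at least $\mathrm{tow}(n-2)$ fresh letters.*

*Proof.* Let $\psi_n=\psi_{\theta,n}$, where
$$\theta=\exists x_3\,\forall x_4\,\exists x_5\,\big(\neg E(x_4,x_3)\wedge E(x_5,x_3)\big),$$
with $\sigma_3=2$ and $\sigma_4=\sigma_5=1$. This sentence holds in no graph, so Lemma 8 gives the first claim. Here $L=10$ and $H=2n+12$.

Let $\varphi$ be a rewriting over an alphabet of $k$ letters. Put $\varphi^*=\varphi$ in the local case, and $\varphi^*=\Box^{\le H+1}\varphi$ in the global case, written as a conjunction of Horn clauses. We consider trees shaped like $\widehat A_i$ and $\widehat B$: the root is on level $-1$, all leaves are on level $H$, and $g$ holds only at the root. Such a tree satisfies $\psi_n$ at its root exactly when some extension satisfies $\varphi^*$ there. Call these extensions *good*.

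The *state* of a node in an extension is the set of positive literals that it satisfies. If a literal ends in $\top$, uses another modality, or has more than $H+1$ modal operators, then its truth depends only on the level of the node. Fewer than $k2^{H+2}$ literals remain. Thus at most $2^{k2^{H+2}}$ states are possible on each level.

Suppose that two good trees have nodes on level $L$ with the same state. We may then *graft* the subtree of the second node in place of that of the first, and the result is again good. Indeed, every node keeps its state, by induction on literals, and a clause only constrains the individual states that occur on one level.

Let $D_1=\{d,d'\}$ and $D_2=\{d''\}$. For $y\in C_n$, give all three vertices the code $\{y\}$, so that both edges are present. By Lemma 6, the corresponding tree $\widehat A_2$ has a good extension $A_y$. Fix also a good extension of $\widehat A_1$. The part of $\widehat A_2$ up to level $L$ depends neither on $y$ nor on $n$. Let $c_0$ be its number of nodes, and suppose, towards a contradiction, that
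$$|C_n|>2^{c_0k2^{H+2}}.$$
Then there are $y\ne y'$ such that $A_y$ and $A_{y'}$ have the same states throughout this part.

For $v\in\{d,d'\}$, graft into $A_y$, at all descendants of the copies of $v$ on level $L$, the corresponding subtrees of $A_{y'}$. The result is a good extension of the tree $\widehat A_2$ for the coding in which $v$ has code $\{y'\}$ and the other vertices have code $\{y\}$. In this coded graph, $v$ is not adjacent to $d''$, while the other vertex of $D_1$ is. Let $B^v$ be the induced extension of the corresponding tree $\widehat B$. It is good, by Lemma 1.

Positive literals are both positive and nested Horn. So, again by Lemma 1, the state of a node of $B^v$ is the intersection of the states of its members. It follows that $B^d$ and $B^{d'}$ coincide up to level $L$, states included.

Form a tree $B^*$ from $B^d$ as follows. Consider the nodes on level $L$ that lie below a copy of $b_4$ and whose member below $d'$ falsifies $e_4$. At each of them, graft the corresponding subtree of $B^{d'}$. Then $B^*$ is good, and so its root satisfies $\psi_n$.

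On the other hand, each copy of $b_4$ in $B^*$ satisfies $\chi_3$. To see this, make selections as in the proof of Lemma 9. Choose $d''$ for $x_3$ and, whichever vertex $v$ is obtained for $x_4$, choose the other vertex of $D_1$ for $x_5$. The node on level $L$ that represents this assignment has its subtree from $B^v$. By (2) it satisfies $\nu^-_{43}\wedge\nu^+_{53}$, which is $\theta_0^*$, and hence it satisfies $\chi_6$.

By the first claim of Lemma 9, the children of the root of $B^*$ satisfy $\gamma$. By the first claim of Lemma 6, the root then falsifies $\psi_n$, a contradiction. We conclude that
$$c_0\,k\,2^{2n+14}\ \ge\ \log_2|C_n|\ \ge\ \mathrm{tow}(n-1).$$
Since the alphabet of $\psi_n$ is fixed, the second claim follows. ∎

Rewritings can be defined relative to a class of frames, by considering only models based on frames in the class.

**Corollary 12.** *Over every class of frames that contains all finite trees, local and global Horn rewritability are Tower-hard, and Theorem 11 holds. This applies, in particular, to the class of finite frames.*

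*Proof.* A rewriting over all frames is a rewriting over any class of frames. The arguments that exclude rewritings, in Lemma 6 and in Theorem 11, use only finite trees. ∎

## 7 Conclusions

We have determined the cost of translating modal formulas into the clausal Horn fragment with the help of fresh letters. The results, over the class of all frames, are collected in the following table, where $n$ is the length of the input formula.

| | Local rewritings | Global rewritings |
|---|---|---|
| Deciding existence | Tower-complete | Tower-hard |
| Fresh letters needed in the worst case | $\mathrm{tow}(\Theta(n))$ | at least $\mathrm{tow}(\Omega(n))$ |

Equi-satisfiable Horn translations take polynomial time, whereas no procedure with an elementary running time can find a model-conservative one whenever it exists. The results also measure the distance between the two notions of expressivity in [2]. The weak notion allows no fresh letters, and no elementary allowance of fresh letters reaches the strong one.

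Three questions are not settled here. We have not shown that global rewritability is decidable. Our reduction places boxes in antecedents, so it does not cover the smaller Horn language of [9, 16]. Finally, it would be interesting to know whether rewriting into the Krom and core fragments, or into the box and diamond fragments, has elementary cost.
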